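# Structural Controllability and Stabilizability by Switching Alone for Linear Subsystems with Overlapping Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies structured switched linear systems in which the switching signal is the only control. The zero patterns of the subsystems are assumed to overlap; it is enough that one off-diagonal entry be free in two subsystems. First, it is proved that some choice of parameters allows every nonzero state to be steered to every other if and only if the colored union graph is strongly connected, has no $S$-dilation in either direction, and is not a ring. Second, structural stabilizability by switching is characterized when every strong component with at least two vertices contains such an off-diagonal entry. For two or more subsystems with a common pattern, both characterizations hold without further assumptions. The paper closes with examples and the cases that remain open.

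## 1. Introduction

A switched linear system can be steered in two ways: through its continuous input and through the choice of the active subsystem. When both are available, controllability reduces to a rank test (Sun, Ge and Lee, 2002). Liu, Lin and Chen (2013) gave the structural form of that test, extending Lin (1974): the colored union graph must have no nonaccessible vertex and no $S$-dilation.

In many applications only the switch is available. The boost converter used as an example by Liu, Lin and Chen is typical, since its source voltage is normally constant. Without the continuous input, reachable sets are no longer subspaces. A subsystem cannot be run backwards, so the transition matrices form only a semigroup. The Lie algebra rank condition then gives reachable sets with nonempty interior, but it does not give controllability.

Earlier graph criteria concern this Lie algebra. Tsopelakos, Belabbas and Gharesifard (2019) classified the structurally controllable patterns of driftless bilinear systems, where every motion can be reversed. Wang et al. (2020, 2021) allowed a drift, and obtained controllability on compact groups and accessibility on $SL_n$ and $GL_n^+$. For numerically given systems, there are the sufficient conditions of Jurdjevic and Kupka (1981), which use an unbounded control. There is also the characterization by invariant cones of Castelani et al. (2021), which is not a finite test. On the stability side, Belabbas (2013) asked which patterns contain a Hurwitz matrix, and showed that every strong component must contain a loop.

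This paper gives necessary and sufficient graph conditions for control by switching alone. It has two main results.

1. For overlapping patterns (Definition 2), structural controllability is equivalent to strong connectivity, two matching conditions, and the exclusion of rings (Theorem 9). Rings can satisfy the Lie algebra rank condition, yet none of their realizations is controllable.
2. Suppose every nontrivial strong component has an off-diagonal entry that is free in two subsystems. Then the matching conditions, applied to each component, characterize structural stabilizability. Periodic stabilizability needs exactly one further condition, that of Belabbas (Theorem 11).

The main idea is that opposite large weights on a shared entry imitate an unbounded control of either sign. In the limit, this control may act on only a small part of the graph. It nevertheless produces transition matrices whose spectra exclude an invariant cone in every exterior power of the whole state space.

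Section 2 formulates the problem and states the published results that are used. Section 3 proves the criteria and discusses their complexity and some examples. Section 4 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1 Graph Theory Preliminaries

Let $A_1,\dots,A_m$ be structured $n\times n$ matrices, with $n\ge2$. Each entry is a fixed zero or a free parameter, and all free parameters are independent, including those of different matrices.

The *colored union graph* $\tilde{\mathcal G}$ has vertices $1,\dots,n$. It has an edge of color $i$ from $u$ to $v$ whenever $(A_i)_{vu}$ is free. The parameter of an edge $e$ is its *weight* $p_e$, and an edge with $u=v$ is a *loop*. Forgetting colors gives the *union graph*, and reversing all edges gives the *reverse graph*.

An entry, or the corresponding edge, is *shared* if it is free in at least two of the matrices. Only the position is shared; the weights remain independent.

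**Definition 1** (Liu, Lin and Chen, 2013). For a vertex set $S$, let $T_i(S)$ be the set of vertices from which an edge of color $i$ leads to a vertex of $S$. An *$S$-dilation* is a set $S$ with $\sum_i|T_i(S)|<|S|$.

The next lemma is a form of Hall's theorem.

**Lemma 1** (Liu, Lin and Chen, 2013). The graph $\tilde{\mathcal G}$ has no $S$-dilation if and only if $[A_1,\dots,A_m]$ has generic rank $n$. The same holds for the reverse graph and $[A_1^T,\dots,A_m^T]$.

**Definition 2** (*Overlap*). The patterns *overlap* if at least one of the following holds:

- (O1) some edge other than a loop is shared;
- (O2) some vertex on a cycle of length two has a shared loop;
- (O3) every vertex has a shared loop.

**Definition 3** (*Ring*). The graph $\tilde{\mathcal G}$ is a *ring* if $n\ge3$, its non-loop edges form one directed cycle through all vertices, and none of these edges is shared. Loops are arbitrary.

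### 2.2 Switched Linear Systems and Control by Switching

Consider the system
$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n, \tag{1}$$
where $\sigma$ is piecewise constant with values in $\{1,\dots,m\}$. A real weight vector $p$ is a *realization*. Its transition matrices form the semigroup
$$\mathcal S(p)=\{e^{t_rA_{i_r}}\cdots e^{t_1A_{i_1}}:\ r\ge1,\ t_j\ge0\}.$$

**Definition 4.** A realization is

- *controllable by switching* if, for all nonzero $x$ and $y$, some $g\in\mathcal S(p)$ satisfies $gx=y$;
- *stabilizable by switching* if every initial state admits a switching signal with $x(t)\to0$;
- *periodically stabilizable* if some $g\in\mathcal S(p)$ has spectral radius less than one.

System (1) has one of these properties *structurally* if at least one realization has it.

**Remark 1.** Controllability by switching never holds for almost all realizations, because positive weights leave the positive orthant invariant. The sufficiency proofs below give a nonempty open set of realizations.

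Write $\hat X=X-\frac1n(\operatorname{tr}X)I$. Let $\hat{\mathcal S}(p)$ be the semigroup defined as above from $\hat A_1,\dots,\hat A_m$. Corresponding elements of $\mathcal S(p)$ and $\hat{\mathcal S}(p)$ differ by a positive scalar. Each such semigroup has nonempty interior in the connected Lie group that it generates (Jurdjevic and Sussmann, 1972).

A weight vector is *generic* if its coordinates are algebraically independent over $\mathbb Q$. The standard basis vectors are $\mathbf e_u$, and $E_{vu}=\mathbf e_v\mathbf e_u^T$. For a nondegenerate real skew form $J$, the group $Sp(J)\subset SL_n(\mathbb R)$ is its symplectic group.

Two results from Lie theory are needed. The first collects theorems of Kostant and others.

**Lemma 2** (Katz, 1990, Theorems 1.1, 1.2 and 1.4). Let $\mathfrak s\subseteq\mathfrak{sl}_n(\mathbb C)$ be a Lie algebra acting irreducibly on $\mathbb C^n$, so that $\mathfrak s$ is semisimple.

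- a) If $\mathfrak s$ contains $\operatorname{diag}(n-1,-1,\dots,-1)$ in some basis, then $\mathfrak s=\mathfrak{sl}_n$.
- b) If $\mathfrak s$ contains $\operatorname{diag}(1,0,\dots,0,-1)$ in some basis, then $\mathfrak s$ is conjugate to $\mathfrak{sl}_n$, $\mathfrak{sp}_n$ or $\mathfrak{so}_n$.
- c) If $\mathfrak s$ contains a nilpotent matrix of rank one, then $\mathfrak s$ is conjugate to $\mathfrak{sl}_n$ or $\mathfrak{sp}_n$.

**Lemma 3** (San Martin, 1993; San Martin and Tonelli, 1995). Let $G$ be a connected noncompact semisimple Lie group with finite center. Let $\mathcal S\ne G$ be a subsemigroup with nonempty interior. Then, for some maximal parabolic subgroup $P$, there is a closed $\mathcal S$-invariant set $\mathcal C\subset G/P$ that has nonempty interior and lies in an open Bruhat cell.

For $SL_n(\mathbb R)$, the manifold $G/P$ consists of the $k$-planes in $\mathbb R^n$, for some $1\le k\le n-1$. For $Sp(J)$, it consists of the isotropic $k$-planes, for some $1\le k\le n/2$. In both cases an open cell is the set where a certain linear functional on $\Lambda^k\mathbb R^n$ is nonzero on the Plücker vector.

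## 3. Structural Controllability and Stabilizability by Switching

### 3.1 A Criterion Based on Spectra

**Definition 5.** A matrix $g$ is a *$k$-witness* if the spectral radius of $\Lambda^kg$ is not an eigenvalue of $\Lambda^kg$.

This property is open, and it is unchanged by positive scaling. A matrix with spectrum
$$(-2,\,1,\dots,1,\,-\tfrac12) \tag{2}$$
is a $k$-witness for every $1\le k\le n-1$, since the only eigenvalue of $\Lambda^kg$ of largest modulus is $-2$.

**Lemma 4.** Let $G$ be $SL_n(\mathbb R)$ or $Sp(J)$. Let $\mathcal S$ be the transition semigroup of finitely many matrices that generate the Lie algebra of $G$. Then $\mathcal S=G$ in each of the following cases:

- a) $\mathcal S$ contains a $k$-witness for every $1\le k\le n-1$;
- b) for some nilpotent $E$ of rank one, $I+sE\in\mathcal S$ for all real $s$.

For $SL_n(\mathbb R)$, the cone used in the proof is that of Castelani et al. (2021).

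**Proof.** Suppose $\mathcal S\ne G$. Take $k$ and $\mathcal C$ from Lemma 3, and let $\eta$ be the functional that defines the open cell. Let $L\subseteq\Lambda^k\mathbb R^n$ be the span of the Plücker vectors of $G/P$. Normalize the Plücker vectors of $\mathcal C$ by $\eta=1$, and let $K$ be the convex cone they generate.

The cone $K$ is closed and pointed because $\mathcal C$ is compact. It spans $L$ because $\mathcal C$ has interior in the connected analytic manifold $G/P$. Each $g\in\mathcal S$ is joined to $I$ by a path in $\mathcal S$, and $\eta$ never vanishes on $\mathcal C$. Hence $(\Lambda^kg)K\subseteq K$.

In case a), the Perron–Frobenius theorem for cones (Berman and Plemmons, 1994, Chapter 1) shows that the spectral radius of $\Lambda^kg|_L$ is an eigenvalue, for every $g\in\mathcal S$. This radius equals that of $\Lambda^kg$. Indeed, for $SL_n(\mathbb R)$ we have $L=\Lambda^k\mathbb R^n$. For $Sp(J)$, the symplectic singular value decomposition gives $k$ leading singular vectors that span an isotropic plane. Thus $\|\Lambda^kg^j|_L\|=\|\Lambda^kg^j\|$ for all $j$, in a Euclidean norm compatible with $J$. So $\mathcal S$ contains no $k$-witness, a contradiction.

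In case b), since $E$ has rank one, $\Lambda^k(I+sE)=I+sE_k$, where $E_k$ is the Lie algebra action of $E$. Letting $s\to\pm\infty$ gives $\pm E_kK\subseteq K$. Hence $E_k$ vanishes on $L$. This is impossible, because the Lie algebra of $G$ is simple and acts nontrivially on $L$. ∎

### 3.2 Constructions Based on the Union Graph

Call a pair $(W,D)$ of real matrices *admissible* if $W$ is supported on the edges of the union graph and $D$ is supported on the shared edges. Let $\mathcal T(W,D)$ be the closure in $GL_n(\mathbb R)$ of the semigroup generated by
$$e^{t(W+sD)},\qquad t\ge0,\quad s\in\mathbb R.$$
It contains $e^{sD}=\lim_{t\downarrow0}e^{tW+sD}$ for every real $s$.

**Lemma 5.** For an admissible pair there are realizations $p_\varepsilon$, $\varepsilon>0$, such that
$$\sum_iA_i(p_\varepsilon)=W,\qquad \lim_{\varepsilon\to0}\ \varepsilon\sum_i i\,A_i(p_\varepsilon)=D. \tag{3}$$
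Their weights vanish at positions where both $W$ and $D$ vanish.

Moreover, take finitely many open sets of matrices, each meeting $\mathcal T(W,D)$. If $\varepsilon$ is small, then $\mathcal S(p)$ meets all these sets for every $p$ in a neighborhood of $p_\varepsilon$.

**Proof.** Assign each entry of $W$ to one color in which it is free. This gives $W=\sum_iW_i$. For each nonzero entry $d$ of $D$, choose two colors $i\ne j$ in which it is free. Put $d/(i-j)$ at this position in $D_i$, and $-d/(i-j)$ in $D_j$. Then $\sum_iD_i=0$ and $\sum_i iD_i=D$. The matrices $A_i(p_\varepsilon)=W_i+D_i/\varepsilon$ satisfy (3).

For fixed $s$, the combination $\sum_i(1+\varepsilon si)A_i(p_\varepsilon)$ tends to $W+sD$, and its coefficients are positive for small $\varepsilon$. By the Lie–Trotter formula, its exponentials at nonnegative times lie in the closure of $\mathcal S(p_\varepsilon)$. Hence $\mathcal S(p_\varepsilon)$ meets the given open sets when $\varepsilon$ is small. By continuity, the same switching sequences work for nearby $p$. ∎

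**Lemma 6.** Suppose that the patterns overlap and that $\tilde{\mathcal G}$ is strongly connected and not a ring. Then there is an admissible pair for which $\mathcal T(W,D)$ contains

- a $k$-witness for each $1\le k\le n-1$;
- a matrix with a simple real eigenvalue of modulus greater than one;
- a matrix with a simple real eigenvalue of modulus less than one.

Under (O1), the pair can be chosen with three further properties: both matrices have zero diagonal, $\mathcal T(W,D)$ contains a matrix with spectrum (2), and the Lie algebra generated by $W$ and $D$ contains a matrix with spectrum $(1,0,\dots,0,-1)$.

**Proof.** *Case (O1).* Close the shared edge into a simple cycle of length $\ell\ge2$. Number the vertices of this cycle so that the shared edge goes from $\ell$ to $1$. Put
$$W=\sum_{j=1}^{\ell-1}E_{j+1,j},\qquad D=E_{1\ell}.$$
A nonzero subspace of $\mathbb C^\ell$ invariant under both matrices contains $\mathbf e_\ell$, then $\mathbf e_1$, and then every $\mathbf e_j$. By Lemma 2c), they generate $\mathfrak{sl}_\ell$ or $\mathfrak{sp}_\ell$ over $\mathbb C$. In the second case, the invariant form spans the solutions of a real linear system, so it can be taken real.

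Apply Lemma 4b) to $W,D,-D$ on $\mathbb R^\ell$. It shows that $\mathcal T(W,D)$ contains $SL_\ell(\mathbb R)$ or a real symplectic group, extended by the identity on the other coordinates. Each of these groups contains a matrix with spectrum (2), and its Lie algebra contains one with spectrum $(1,0,\dots,0,-1)$.

*Case (O2).* Let the cycle have vertices $1,2$, with the shared loop at $1$. Put $W=E_{21}-E_{12}$ and $D=E_{11}$. Then
$$e^{\pi W/2}\,e^{-(\log2)D}\,e^{\pi W/2}\,e^{(\log2)D}=\operatorname{diag}(-2,-\tfrac12,1,\dots,1),$$
which has spectrum (2).

*Case (O3), when neither (O1) nor (O2) holds.* Let $C$ be a shortest cycle other than a loop, and let $\ell\ge3$ be its length. It has no chord. Since the graph is not a ring, $d=n-\ell\ge1$.

By strong connectivity, some path leaves $C$ and returns to it, with distinct interior vertices, at least one in number and all outside $C$. Together with a possibly empty arc of $C$, this path forms a second cycle $C'$. Name the vertices outside $C$ as $y_1,\dots,y_d$, with $y_d$ on $C'$.

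Choose the off-diagonal part of $W$ to be supported on $C\cup C'$, with weight product $-1$ around $C$ and $\delta$ around $C'$. Give $W$ the diagonal entry $-4j$ at $y_j$, and $0$ on $C$. Put $D=\sum_jE_{y_jy_j}$. The only non-loop cycles in the support are $C$ and $C'$, and they intersect. Hence
$$\det(zI-W-sD)=(z^\ell+1)\prod_{j=1}^d(z-s+4j)\;-\;\delta\,z^a\prod_{y_j\notin C'}(z-s+4j), \tag{4}$$
where $a$ is the number of vertices of $C$ not on $C'$.

Order the eigenvalues by decreasing real part. Suppose that positions $k$ and $k+1$ hold a nonreal conjugate pair whose real part differs from that of every other eigenvalue. Then $e^{t(W+sD)}$ is a $k$-witness for small $t>0$, because the two dominant eigenvalues of its $k$th exterior power are nonreal.

Take $\delta=0$ and $s=4i+2$, where $0\le i\le d$. Exactly $i$ of the numbers $s-4j$ are at least $2$, and the others are at most $-2$. The roots of $z^\ell+1$ therefore give such a pair at
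$$k=i+h,\qquad 0\le i\le d,\qquad h\text{ odd},\quad 1\le h\le\ell-1.$$
Since $d\ge1$, this covers $1\le k\le n-1$ when $\ell$ is even, and $1\le k\le n-2$ when $\ell$ is odd. The choices $i=0$ and $i=d$ also give the simple eigenvalues $-2$ and $2$, whose exponentials lie on either side of one. All these properties persist for small $\delta$.

It remains to treat $k=n-1$ for odd $\ell$. Take $s=4d-1$. At $\delta=0$, the polynomial (4) has a double root at $-1$, and all other roots have larger real part. The coefficient of $\delta$ is nonzero at $z=-1$. For small $\delta$ of a suitable sign, the double root therefore splits into a nonreal pair in positions $n-1$ and $n$. Fix such a $\delta$. ∎

### 3.3 Criteria Based on the Colored Union Graph

Lemma 4 also requires knowledge of the Lie algebra of the whole system. This is where $S$-dilations enter.

**Lemma 7.** Suppose that $\tilde{\mathcal G}$ is strongly connected, has a shared edge (possibly a loop), and that neither it nor its reverse has an $S$-dilation. Then, for generic $p$, the matrices $A_1,\dots,A_m$ act irreducibly on $\mathbb C^n$.

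**Proof.** Put $F=\mathbb Q(p)$, and regard $M=F^n$ as a module over the algebra generated by the $A_i$.

*Step 1: $M$ is simple.* Fix a composition series. The trace of a word in the $A_i$ on a composition factor lies in $F$ and is a sum of eigenvalues of that word. It is thus integral over $\mathbb Q[p]$, and so belongs to $\mathbb Q[p]$. Say that a factor *depends on* an edge $e$ if one of its traces involves $p_e$.

We claim that at most one factor depends on $e$. Let $e$ go from $u$ to $v$ with color $i$. Put $t=p_e$ and write $A_i=A_i'+tE_{vu}$. Let $O\subset F$ be the valuation ring of rational functions that are regular at $t=\infty$. For a submodule $N$ there are two possibilities.

- We have $tx_u\in O$ for all $x\in N\cap O^n$. Then every $A_j$ preserves the lattice $N\cap O^n$ in $N$.
- Some $x\in N\cap O^n$ has $x_u=1$. Then $t\mathbf e_v=A_ix-A_i'x\in N+O^n$. Hence every $A_j$ preserves the lattice $(O^n+N)/N$ in $M/N$.

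On a module with an invariant $O$-lattice, the eigenvalues of all words are integral over $O$. The traces on its factors are then polynomials belonging to $O$, so they do not involve $t$. Thus either no factor of $N$ depends on $e$, or no factor of $M/N$ does. Applying this to each term of the composition series proves the claim.

By strong connectivity, some closed walk uses every edge. The trace on $M$ of its color word has nonnegative coefficients, so it contains a monomial involving every $p_e$. Hence one factor depends on every edge. By the claim, all other factors have constant traces.

These constants are zero for nonempty words. Indeed, such a constant is a root of the monic polynomial whose roots are all sums of a given number of eigenvalues of the word. That polynomial has coefficients in $\mathbb Q[p]$, and at $p=0$ its only root is zero. On each of the other factors, the $A_i$ therefore generate a nilpotent algebra. By simplicity, they act there as zero.

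If the series had length at least two, its first or last factor would be of this kind. The $A_i$ would then have a common right or left null vector, contrary to Lemma 1. So $M$ is simple.

*Step 2: $M$ stays simple over the algebraic closure $\bar F$.* The algebra generated over $F$ is simple, and the characteristic is zero. Hence $\bar F^n$ is a direct sum of simple modules of equal dimension.

Suppose there are at least two summands. Choose a simple submodule $N$ and a surjection $\pi:\bar F^n\to Q$ onto a simple module, with $\pi N=0$. By Step 1, each $\mathbf e_v$ generates the module and each $\mathbf e_u^T$ generates its dual. Thus $\pi\mathbf e_v\ne0$, and no coordinate vanishes identically on $N$.

For an edge $e$ from $u$ to $v$ of color $i$, extend $\partial/\partial p_e$ to $\bar F$ and define
$$Y_e:N\to Q,\qquad Y_ex=\pi(\partial x/\partial p_e).$$
This map is $\bar F$-linear because $\pi N=0$. Differentiating $A_jx$ gives
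$$Y_eA_jx-A_jY_ex=\delta_{ij}\,x_u\,\pi\mathbf e_v\qquad(x\in N). \tag{5}$$

Let $e$ and $e'$ be two differently colored copies of a shared edge. By (5), $Y_e$ and $Y_{e'}$ are linearly independent. Since $\dim N=\dim Q$ and $\bar F$ is algebraically closed, some nonzero combination $Y$ of them is singular. It satisfies $YA_jx=A_jYx$ for all $j$ and all $x$ in the hyperplane $H=\{x\in N:x_u=0\}$.

If $\ker Y\subseteq H$, then $\ker Y$ is a nonzero proper submodule of $N$. Otherwise $N=H+\ker Y$, and $YN=YH$ is a nonzero proper submodule of $Q$. Both are impossible. So $\bar F^n$ is simple. By Burnside's theorem the $A_i$ generate the full matrix algebra, and they act irreducibly on $\mathbb C^n$. ∎

**Lemma 8.** Suppose, in addition, that the patterns overlap. Then there is an open dense set $\Omega$ of realizations at which $\hat A_1,\dots,\hat A_m$ generate $\mathfrak{sl}_n(\mathbb R)$, $\mathfrak{sp}(J)$ or $\mathfrak{so}(J)$, where $J$ is a nondegenerate real form. If $\tilde{\mathcal G}$ has a loop, only $\mathfrak{sl}_n(\mathbb R)$ occurs.

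**Proof.** Fix a generic real $p$, and let $\mathfrak s$ be the complex Lie algebra generated by the $\hat A_i(p)$. It is irreducible by Lemma 7, hence semisimple.

Let $Z$ be the set of characteristic polynomials of elements of $\mathfrak s$. All of them are attained on a Cartan subalgebra. In a weight basis, this subalgebra is a space of diagonal matrices defined over $\mathbb Q$. The map from eigenvalues to characteristic polynomials is finite. Hence $Z$ is Zariski closed and defined over $\mathbb Q$.

Take any finite list of iterated brackets of the $\hat A_i$. The assertion that all their linear combinations have characteristic polynomial in $Z$ is a system of polynomial equations in the weights, with rational coefficients. It holds at the generic point, and so at every realization. By (3) and the closedness of $Z$, the following is true for every admissible pair: each element of the Lie algebra generated by $\hat W$ and $\hat D$ has the spectrum of a diagonalizable element of $\mathfrak s$.

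If there is a loop at $v$, take $W=E_{vv}$ and $D=0$. Lemma 2a) gives $\mathfrak s=\mathfrak{sl}_n$. If there is no loop, then (O1) holds, and Lemmas 6 and 2b) give $\mathfrak{sl}_n$, $\mathfrak{sp}_n$ or $\mathfrak{so}_n$.

In the last two cases, the invariant form solves a linear system over $\mathbb Q(p)$. It can therefore be taken as a rational function of the weights, and it is real, invariant and nondegenerate near $p$. The dimension of the generated Lie algebra is lower semicontinuous. So, in every case, the conclusion holds on a neighborhood of $p$. Generic real points are dense, which gives $\Omega$. ∎

The main result can now be proved.

**Theorem 9.** Suppose the patterns overlap. System (1) is structurally controllable by switching if and only if

- i) $\tilde{\mathcal G}$ is strongly connected,
- ii) neither $\tilde{\mathcal G}$ nor its reverse has an $S$-dilation,
- iii) $\tilde{\mathcal G}$ is not a ring.

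In that case, the controllable realizations contain a nonempty open set. The three conditions are necessary even without overlap.

**Proof.** *Necessity:* If i) fails, a nonzero proper coordinate subspace is invariant. If ii) fails, Lemma 1 shows that every realization has a conserved linear function or a nonzero state fixed by all subsystems.

Now let $\tilde{\mathcal G}$ be the ring $1\to2\to\cdots\to n\to1$. The obstruction is the one behind the discrete Lyapunov function of Mallet-Paret and Smith (1990), and a direct argument is as follows. A zero weight on the cycle produces an invariant coordinate subspace, so assume there is none. Change the signs of coordinates to make the weights of all edges $j\to j+1$ positive. If the weight of $n\to1$ is also positive, the positive orthant is invariant.

Suppose that this weight is negative. Each $A_i$ then acts on $\Lambda^2\mathbb R^n$ with nonnegative off-diagonal entries in the basis $\mathbf e_a\wedge\mathbf e_b$, $a<b$. Hence all $2\times2$ minors of every $g\in\mathcal S(p)$ are nonnegative. Let $y=g\mathbf e_1$, let $w$ be any other column of $g$, and put $M_{ab}=y_aw_b-y_bw_a\ge0$ for $a<b$. Then
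$$y_1M_{23}-y_2M_{13}+y_3M_{12}=0.$$
If $y=\mathbf e_1-\mathbf e_2+\mathbf e_3$, all three minors vanish for every $w$. The first three rows of $g$ would have rank one, although $g$ is invertible. So this $y$ cannot be reached from $\mathbf e_1$.

*Sufficiency:* Take the pair from Lemma 6, using the construction for (O1) whenever (O1) holds. By Lemma 5, there is a nonempty open set $U$ of realizations for which $\mathcal S(p)$ contains all the kinds of matrices listed in Lemma 6. Under (O1), we also arrange that it contains a matrix whose spectrum is close to (2). Fix $p\in U\cap\Omega$.

First, the orthogonal case of Lemma 8 cannot occur. In that case there are no loops, so (O1) holds and $\mathcal S(p)$ lies in the identity component of $O(J)$. Take $g\in\mathcal S(p)$ with spectrum close to (2). Its two negative eigenvalues are simple and reciprocal, and their eigenvectors span a hyperbolic plane $\Pi$. On $\Pi^\perp$ all eigenvalues are near one, so the principal logarithm joins $g|_{\Pi^\perp}$ to the identity through isometries. Thus $g$ lies in the component of $(-I_\Pi)\oplus I_{\Pi^\perp}$. This map reverses the orientation of a maximal positive subspace, so it is outside the identity component, a contradiction.

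Lemma 4a) now gives
$$\hat{\mathcal S}(p)=G,\qquad G=SL_n(\mathbb R)\ \text{ or }\ Sp(J). \tag{6}$$
Both groups are transitive on $\mathbb R^n\setminus\{0\}$. Hence $\mathcal S(p)$ can carry any ray to any other.

It remains to adjust lengths. For $x\ne0$, consider the multiplicative semigroup
$$R_x=\{r>0:\ rx\in\mathcal S(p)x\}.$$
The Lie algebra generated by the $A_i$ contains that of $G$ as its derived algebra, so $\mathcal S(p)x$ has an interior point. Moving this point to the ray of $x$ shows that $R_x$ contains an interval.

By the choice of $U$, and after squaring, there are $g\in\mathcal S(p)$ and $y\ne0$ with $gy=\mu y$ and $\mu>1$. Move from $x$ to the ray of $y$, apply $g^j$, and return to the ray of $x$. This gives arbitrarily large elements of $R_x$. An eigenvalue in $(0,1)$ likewise gives arbitrarily small ones.

Thus $\log R_x$ is an additive semigroup that contains an interval and elements of both signs. It contains a half-line, and therefore all of $\mathbb R$. Every $p\in U\cap\Omega$ is consequently controllable by switching. ∎

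**Remark 2.** Under (O1), the set $U$ is a neighborhood of a point $p_\varepsilon$ whose loop weights are zero. So (6) holds on a nonempty open set of realizations in which all loop weights are negative.

The theorem also applies to a system with a constant source,
$$\dot x=A_\sigma x+b_\sigma, \tag{7}$$
where the $b_i$ are structured vectors with independent parameters.

**Corollary 10.** Suppose the patterns of the $A_i$ overlap and satisfy i)–iii). System (7) is controllable on all of $\mathbb R^n$ by switching, for a nonempty open set of realizations, if and only if the matrix obtained by stacking $[A_1,b_1],\dots,[A_m,b_m]$ has generic rank $n+1$.

**Proof.** By ii), the stacked $A_i$ have rank $n$ on an open dense set. If the rank condition fails, every realization in this set has an equilibrium common to all subsystems, and is not controllable.

If the rank condition holds, Theorem 9 gives an open set of realizations with no common equilibrium and with linear part controllable on $\mathbb R^n\setminus\{0\}$. A family of affine vector fields with these two properties is controllable on $\mathbb R^n$ (Jurdjevic and Sallet, 1984). ∎

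### 3.4 Criteria for Stabilizability

Each strong component is now regarded as a colored graph of its own. In particular, a single vertex without a loop has an $S$-dilation.

**Theorem 11.** Suppose every strong component of $\tilde{\mathcal G}$ with at least two vertices contains a shared edge other than a loop.

- a) System (1) is structurally stabilizable by switching if and only if no strong component, and no reverse of one, has an $S$-dilation.
- b) It is structurally periodically stabilizable if and only if, in addition, every strong component has a loop.

In each case the property then holds on a nonempty open set of realizations.

**Proof.** *Necessity:* Order the components so that all $A_i$ are block triangular. If a component or its reverse has an $S$-dilation, its diagonal blocks have a common left or right null vector in every realization. There are then invariant subspaces $N_1\subsetneq N_2$ with $A_iN_2\subseteq N_1$ for all $i$. A trajectory starting at $x\in N_2\setminus N_1$ stays in $x+N_1$ and cannot tend to zero.

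If a component has no loop, its block in every transition matrix has determinant one. This excludes periodic stabilizability.

*Sufficiency:* Set all weights between components to zero. Give negative weights to the loops of single-vertex components. For each larger component $j$, use Remark 2 to choose blocks $A_i^{(j)}$ whose loop weights are negative and whose traceless parts have a full group $G_j$ as transition semigroup.

We may assume that $X_j=\sum_i\hat A_i^{(j)}$ is not nilpotent. This is an open dense condition, because the component contains a cycle of length at least two. Multiply the weights of each component by a positive constant, so that the spectral radii of $\operatorname{ad}X_j$ on $\operatorname{Lie}(G_j)$ are pairwise distinct. This does not change the individual semigroups.

The Lie algebra generated by the matrices $\bigoplus_j\hat A_i^{(j)}$ projects onto each simple algebra $\operatorname{Lie}(G_j)$. The kernels of these projections are distinct, since equal kernels would give an isomorphism taking one $X_j$ to another. The Lie algebra is therefore the full direct sum.

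The corresponding semigroup is all of $\prod_jG_j$. Otherwise Lemma 3 would give a proper invariant subset of a flag manifold of one factor, on which the semigroup is transitive.

Thus any tuple $(h_j)\in\prod_jG_j$ is produced by a switching sequence. We may also require every subsystem to be active for at least a prescribed time $T$: start with such a sequence and then correct its effect. The actual transition matrix is
$$\bigoplus_j e^{-c_j}h_j,$$
where the sum now includes the single vertices, with $h_j=1$. Here $c_j\ge0$, and $c_j\to\infty$ as $T\to\infty$ for each component that has a loop.

For b), take every $h_j=I$ and $T$ large. The spectral radius is less than one, and it remains so for nearby weights.

For a), given $x=(x_j)$, choose $h_j$ with $|h_jx_j|\le|x_j|/2$ on each larger component, and take $T$ large. The resulting sequence at least halves $|x|$. By compactness of the unit sphere, finitely many sequences suffice to reduce the norm of every nonzero state by a factor less than $2/3$. Concatenating them gives exponential convergence. The same finite family works for nearby weights. ∎

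The mechanism in b), which spreads a negative trace over all directions, is familiar from vibrational control (Meerkov, 1980). Here it is achieved within the prescribed patterns.

When all subsystems have the same pattern, every edge is shared. Call a digraph *$m$-expanding* if every vertex set $S$ has at least $|S|/m$ in-neighbors and at least $|S|/m$ out-neighbors, counting neighbors inside $S$.

**Corollary 12.** Let $m\ge2$ subsystems have the same pattern, with digraph $\mathcal G$. Then system (1) is structurally

- a) controllable by switching if and only if $\mathcal G$ is strongly connected and $m$-expanding;
- b) stabilizable by switching if and only if every strong component of $\mathcal G$ is $m$-expanding;
- c) periodically stabilizable if and only if every strong component is $m$-expanding and has a loop.

**Proof.** Every component with at least two vertices satisfies (O1) and is not a ring. All the sets $T_i(S)$ coincide, so the two dilation conditions amount to $m$-expansion. Apply Theorems 9 and 11. ∎

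For $m\ge n$, a strong component with a loop is always $m$-expanding. The necessary condition of Belabbas (2013) for a single Hurwitz matrix is then necessary and sufficient for periodic stabilization. If each component can be covered by disjoint cycles, $m=2$ is enough.

### 3.5 Computational Complexity of the Criteria

Let $q$ be the number of free parameters. Overlap, strong components, loops and the ring condition can be checked in time $O(n+q)$.

To test for an $S$-dilation, form the bipartite graph that joins $(u,i)$ to $v$ for each edge of color $i$ from $u$ to $v$. There is no $S$-dilation exactly when some matching covers every $v$. The reverse graph and the rank condition of Corollary 10 are treated in the same way. With the algorithm of Hopcroft and Karp (1973), every criterion above is decided in time $O(n+q\sqrt n)$.

### 3.6 Illustrative Examples

**Example 1** (*Boost converter*). Liu, Lin and Chen (2013) use the pattern
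$$A_1=\begin{bmatrix}\lambda_1&\lambda_2\\ \lambda_3&0\end{bmatrix},\quad b_1=0,\qquad A_2=\begin{bmatrix}\lambda_4&0\\0&0\end{bmatrix},\quad b_2=\begin{bmatrix}0\\ \lambda_5\end{bmatrix}.$$
Condition (O2) and conditions i)–iii) hold. The stacked matrix has the minor $-\lambda_2\lambda_3\lambda_5$. By Corollary 10, an open set of realizations is controllable on $\mathbb R^2$ with the source held constant. This is a statement about the pattern; the open set is not claimed to contain the physical parameter values.

**Example 2** (*A ring*). Take two subsystems with free diagonals, and divide the edges of a directed $n$-cycle between them, with $n\ge3$. By Lemma 8, the Lie algebra rank condition holds on an open dense set of realizations. By Theorem 9, no realization is controllable by switching. Freeing any one additional off-diagonal entry, in either subsystem, makes the system structurally controllable by switching.

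**Example 3** (*A pattern with no Hurwitz matrix*). A directed $n$-cycle with one loop has characteristic polynomial $z^n-az^{n-1}-c$. For $n\ge3$ this is never Hurwitz. By Corollary 12, there are two matrices with this pattern between which some periodic switching is exponentially stable.

**Example 4** (*Overlap cannot simply be dropped*). Let $n=3$ and
$$A_1=\lambda_1E_{21}+\lambda_2E_{12}+\lambda_5E_{11},\qquad A_2=\lambda_3E_{32}+\lambda_4E_{23}.$$
Conditions i)–iii) hold, but no entry is shared. For any realization, choose $(a_1,a_2,a_3)\ne0$ with
$$a_1\lambda_2+a_2\lambda_1=0,\qquad a_2\lambda_4+a_3\lambda_3=0.$$
The derivative of $V=\sum_ja_jx_j^2$ is $2a_1\lambda_5x_1^2$ in subsystem 1 and zero in subsystem 2. So $V$ is monotone along all trajectories. When $V(x)\ne0$, the states $x$ and $2x$ cannot each be reached from the other.

## 4. Conclusions and Future Work

For overlapping patterns, the colored union graph decides structural controllability when the switch is the only control. Apart from invariant subspaces, the ring is the only structural obstruction. When each nontrivial strong component has a shared non-loop edge, the same graph decides structural stabilizability, both with signals that depend on the initial state and with periodic signals.

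The controllability problem is left open when the subsystems share no entry. It is also left open when they share only some of the diagonal entries, none of them on a cycle of length two. Example 4 shows that a criterion for all patterns must account for monotone quadratic forms. Another open problem is to prescribe the signs of the weights, as physical models do.

## References

Belabbas, M.-A. (2013). Sparse stable matrices. arXiv:1304.3478.

Berman, A., and Plemmons, R. J. (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

Castelani, E. V., Cossich, J. A. N., Santana, A. J., and Viscovini, E. C. (2021). Invariant cones for semigroups and controllability of bilinear control systems. arXiv:2107.11475.

Hopcroft, J. E., and Karp, R. M. (1973). An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.*, 2, 225–231.

Jurdjevic, V., and Kupka, I. (1981). Control systems subordinated to a group action: accessibility. *J. Differential Equations*, 39, 186–211.

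Jurdjevic, V., and Sallet, G. (1984). Controllability properties of affine systems. *SIAM J. Control Optim.*, 22, 501–508.

Jurdjevic, V., and Sussmann, H. J. (1972). Control systems on Lie groups. *J. Differential Equations*, 12, 313–329.

Katz, N. M. (1990). *Exponential Sums and Differential Equations*. Annals of Mathematics Studies 124, Princeton University Press.

Lin, C.-T. (1974). Structural controllability. *IEEE Trans. Automat. Control*, 19, 201–208.

Liu, X., Lin, H., and Chen, B. M. (2013). Structural controllability of switched linear systems. *Automatica*, 49, 3531–3537. arXiv:1106.1703.

Mallet-Paret, J., and Smith, H. L. (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations*, 2, 367–421.

Meerkov, S. M. (1980). Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control*, 25, 755–762.

San Martin, L. A. B. (1993). Invariant control sets on flag manifolds. *Math. Control Signals Systems*, 6, 41–61.

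San Martin, L. A. B., and Tonelli, P. A. (1995). Semigroup actions on homogeneous spaces. *Semigroup Forum*, 50, 59–88.

Sun, Z., Ge, S. S., and Lee, T. H. (2002). Controllability and reachability criteria for switched linear systems. *Automatica*, 38, 775–786.

Tsopelakos, A., Belabbas, M.-A., and Gharesifard, B. (2019). Classification of the structurally controllable zero-patterns for driftless bilinear control systems. *IEEE Trans. Control Netw. Syst.*, 6, 429–439.

Wang, X., Li, B., Li, J.-S., Petersen, I. R., and Shi, G. (2020). Controllability and accessibility on graphs for bilinear systems over Lie groups. arXiv:2007.11929.

Wang, X., Li, B., Li, J.-S., Petersen, I. R., and Shi, G. (2021). Structural controllability on graphs for drifted bilinear systems over Lie groups. arXiv:2103.12915.
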